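# Sharp estimates for the $\ell^p$-Lipschitz constants of deep random ReLU networks with non-Gaussian weights and non-centered biases

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to constant factors, all $\ell^p$-Lipschitz constants of a random ReLU network $\Phi:\mathbb R^d\to\mathbb R$ with $L$ hidden layers of width $N$. The weights have He scaling and any centered sub-gaussian law with bounded density. The biases are zero or have any sub-gaussian law that gives mass to $(0,\infty)$, with neither symmetry nor a density required. With high probability,
$$\operatorname{Lip}_p(\Phi)\asymp d^{\max\{1/2,\,1-1/p\}}\sqrt{(1+\rho^2L)\ln(\mathrm eL)},$$
where $\rho$ is the positive part of the bias mean divided by the root mean square of the bias. Thus an arbitrarily small positive constant bias multiplies the Lipschitz constants by a factor of order $\sqrt L$. Width $N\gtrsim dL^2\ln(\mathrm eL)$ always suffices, and $N\gtrsim dL\ln(\mathrm eL)$ suffices if the weights have vanishing third moment. Dirksen, Finke, Geuchen, Stöger and Voigtlaender proved the case of Gaussian weights and zero biases for $N\gtrsim dL^6\ln(\mathrm eL)$.

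## 1 Introduction

A very small change of the input can alter the prediction of a neural network [17]. The worst such effect on a network $\Phi:\mathbb R^d\to\mathbb R$ is measured by
$$\operatorname{Lip}_p(\Phi):=\sup_{x\ne y}\frac{|\Phi(x)-\Phi(y)|}{\|x-y\|_p},\qquad p\in[1,\infty].$$
We study these constants at random initialization, for networks
$$h_0(x)=x,\qquad h_\ell(x)=\operatorname{ReLU}(W_\ell h_{\ell-1}(x)+b_\ell)\in\mathbb R^N,\qquad \Phi(x)=\langle a,h_L(x)\rangle+b_{L+1}.$$
The hidden weights have variance $2/N$, following [12], and the entries of $a$ have variance $1$. Put $A_p(d):=d^{\max\{1/2,\,1-1/p\}}$.

For Gaussian weights and zero biases, Dirksen, Finke, Geuchen, Stöger and Voigtlaender [6, Theorem 5.3] proved that $\operatorname{Lip}_p(\Phi)\asymp A_p(d)\sqrt{\ln(\mathrm eL)}$ with high probability if $N\gtrsim dL^6\ln(\mathrm eL)$. For a fixed symmetric sub-exponential bias law with bounded density, they obtained the upper bound $A_p(d)(\sqrt L+\sqrt{\ln N})$. These results leave out common initializations, such as uniform or truncated normal weights and small positive constant biases. We show that changing the weight law in this way preserves the order of the Lipschitz constants, whereas a positive bias mean changes it.

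### 1.1 Main results for the zero-bias case

Let the weights be centered and sub-gaussian with bounded density, and let $\kappa$ be the absolute value of their skewness. For $d\ge2$ we prove that, with high probability,
$$\operatorname{Lip}_p(\Phi)\asymp A_p(d)\sqrt{\ln(\mathrm eL)}\qquad\text{if}\qquad N\gtrsim dL(1+\kappa^2L)\ln(\mathrm eL).$$
This contains [6, Theorem 5.3], with $L$ in place of $L^6$.

The proofs in [6] use rotation invariance and invariance under sign changes, and neither is available here. We use a local central limit theorem instead. It only requires the activation vector to be spread over many coordinates, and assumes nothing of this kind about the vector to which the Jacobian is applied.

### 1.2 Main results for the general (non-zero bias) case

Let the biases be i.i.d. copies of a sub-gaussian variable $b$ with $\mathbb P(b>0)>0$, and put $\rho=(\mathbb Eb)_+/(\mathbb Eb^2)^{1/2}$. Under the same width condition, Theorem 5.3 below gives
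$$\operatorname{Lip}_p(\Phi)\asymp A_p(d)\sqrt{(1+\rho^2L)\ln(\mathrm eL)}\qquad\text{for all }p\in[1,\infty]$$
with probability at least $1-C\exp(-cd\ln(\mathrm eL))$. The constants are uniform over the class in Assumption 2.1, so the formula also describes the transition at $\rho\asymp L^{-1/2}$.

| Weights | Biases | $\operatorname{Lip}_p(\Phi)/A_p(d)$ in [6] | This paper |
|---|---|---|---|
| Gaussian | zero | $\asymp\sqrt{\ln(\mathrm eL)}$ | same, at smaller width |
| Gaussian | symmetric, bounded density | between $\sqrt{\ln(\mathrm eL)}$ and $\sqrt L+\sqrt{\ln N}$ | $\asymp\sqrt{\ln(\mathrm eL)}$ |
| general | mean $\le0$ | not covered | $\asymp\sqrt{\ln(\mathrm eL)}$ |
| general | mean $>0$ | not covered | $\asymp\sqrt{L\ln(\mathrm eL)}$ |

*Table 1. Results for fixed laws satisfying Assumption 2.1.*

The second row closes the gap in [6] for i.i.d. sub-gaussian biases. The last row shows that the upper bound there fails without symmetry. Our main new tool for the upper bound is a Lyapunov function for the joint evolution of an activation vector and a tangent vector. For the lower bound we show that tangent vectors at two inputs separate at a rate proportional to the fraction of neurons on which the inputs disagree.

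We do not treat discrete weights. Our upper bound excludes non-zero biases that are almost surely non-positive, as well as the heavier-tailed or non-identically distributed biases allowed in [6, Theorem 6.3]. We do not address whether the width condition is necessary.

### 1.3 Related work

1. **Signal propagation.** The length map and the gain factor in Section 3 come from mean-field theory [14, 16], where biases are centered Gaussians. Hanin and Nica [10] showed, for symmetric weights, that $L/N$ governs the fluctuations of the gradient at one input. Matzberger and Prochno [13] study how much Gaussian zero-bias networks contract distances.

2. **Non-Gaussian weights.** Hanin [9] proved convergence to a Gaussian process at fixed depth. Quantitative versions are due to Celli [5] and, by Lindeberg's method, to Giovagnini, Kotitsas and Romito [8]. These results concern values of the network rather than the supremum of its gradient.

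3. **Lipschitz constants of random networks.** Before [6], bounds for $p=2$ were obtained in [4, 7]. From [6] we take the plan of applying Dudley's and Sudakov's inequalities to the output layer, the use of pattern counting at small scales, the two test directions, and the comparison (2.2). The telescoping identity for Jacobians appears in [2, 6]. Treating changed activations as sparse perturbations goes back at least to [1]. Martingale concentration across layers and the counting of nearly vanishing pre-activations on a net are used in [4].

### 1.4 Structure of the paper

Section 2 contains the assumptions and basic tools, and Section 3 treats a fixed input. Sections 4 and 5 state the upper and lower bounds and sketch their proofs. Full proofs are in Appendices A–D.

### 1.5 Notation

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, and $\operatorname{Lip}$ for the Euclidean Lipschitz constant. Covering numbers are denoted by $\mathcal N(\cdot,\gamma)$. The constants $c,C>0$, and those implicit in $\asymp$, depend only on the parameter $K$ below. Unnumbered constants may change from line to line. For sub-gaussian and sub-exponential norms, nets and Bernstein's inequality, see [18].

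## 2 Setting and preliminary results

### 2.1 Setting

**Assumption 2.1.** Let $K\ge3$, and let $\omega,\beta$ be real random variables such that

1. $\mathbb E\omega=0$, $\mathbb E\omega^2=1$, $\|\omega\|_{\psi_2}\le K$, and $\omega$ has a density bounded by $K$;
2. $\|\beta\|_{\psi_2}\le K\|\beta_+\|_{L^2}<\infty$.

For $1\le\ell\le L$, the entries of $W_\ell$, $b_\ell$ and $a$ are copies of $\sqrt{2/N}\,\omega$, $\sqrt{2/N}\,\beta$ and $\omega$, respectively. All entries are independent.

The second condition allows $\beta=0$ and is invariant under scaling. Multiplying all biases by $t>0$ replaces $\Phi$ by $t\Phi(\cdot/t)$, which has the same Lipschitz constants. We therefore assume $\sigma:=\|\beta\|_{L^2}\in\{0,1\}$, and set
$$\rho=(\mathbb E\beta)_+,\qquad G_\ell=1+\rho^2\ell,\qquad \kappa=|\mathbb E\omega^3|,\qquad L_*=L(1+\kappa^2L).$$
Throughout the paper we impose Assumption 2.1 and
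$$N\ge C_{\rm w}\,dL_*\ln(\mathrm eL),\tag{2.1}$$
where $C_{\rm w}=C_{\rm w}(K)$ is chosen after all other constants.

Put $n=N/L_*$ and $M=d\ln(NL/d)$. We call an event *overwhelming* if its probability is at least $1-\mathrm e^{-cn}$. Since $NL/d\le CL^3n/d$, the ratio $M/n$ is as small as we wish when $C_{\rm w}$ is large. Hence an intersection of $\mathrm e^{CM}$ overwhelming events is overwhelming. This includes union bounds over neurons, because $NL\le\mathrm e^{2M}$.

### 2.2 The formal Jacobian

Let $D_\ell(x)$ be the diagonal $0/1$ matrix that marks the positive coordinates of $h_\ell(x)$. Define
$$J_\ell(x)=D_\ell(x)W_\ell\cdots D_1(x)W_1,\qquad J_0=I.$$
The inputs with a given activation pattern form a convex set on which $h_\ell$ is affine with linear part $J_\ell$. Cutting a segment into finitely many such pieces gives
$$\operatorname{Lip}(h_\ell)\le\sup_x\|J_\ell(x)\|,\qquad \operatorname{Lip}_2(\Phi)\le\sup_x|J_L(x)^Ta|.$$
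If no pre-activation vanishes at $x$, then $J_\ell(x)$ is the derivative of $h_\ell$ at $x$.

Let $h_\ell^0$ and $\Phi^0$ be obtained by deleting all biases. Then $h_\ell(tx)/t\to h^0_\ell(x)$ as $t\to\infty$. As observed in [6], this implies
$$\operatorname{Lip}(h^0_\ell)\le\operatorname{Lip}(h_\ell),\qquad \operatorname{Lip}_p(\Phi^0)\le\operatorname{Lip}_p(\Phi).\tag{2.2}$$

### 2.3 A single neuron

Let $w$ be a vector of independent copies of $\omega$, independent of $\beta$. A *linear form* is a variable $\xi=\langle w,f\rangle+t\beta$. It satisfies $\mathbb E\xi^2=|f|^2+\sigma t^2$ and $\|\xi\|_{\psi_2}\le C\|\xi\|_{L^2}$. For deterministic vectors $h,\tilde h$ we write
$$z=\langle w,h\rangle+\beta,\quad \tilde z=\langle w,\tilde h\rangle+\beta,\quad A=\{z>0\},\quad \tilde A=\{\tilde z>0\},\quad B=A\triangle\tilde A.$$

We use the following *density bound* of Rudelson and Vershynin [15, Theorem 1.1]. If a vector has independent coordinates with densities bounded by $K$, then its orthogonal projection onto any $k$-dimensional subspace has a density bounded by $(CK)^k$. We need only $k=1,2$.

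**Lemma 2.2.** *Let $\xi=\langle w,f\rangle+t\beta$. For every event $E$ we have $\mathbb E\,\xi^2\mathbb 1_E\ge c\,\mathbb P(E)^3|f|^2$. If $|h|+\sigma>0$, then $\mathbb P(A)\ge c$ and $\mathbb E\,\xi^2\mathbb 1_A\ge c\,\mathbb E\xi^2$.*

The next lemma replaces rotation invariance.

**Lemma 2.3.** *Let $|\hat h|=1$ and $\tau=\|\hat h\|_\infty\le c$. Let $P$ be a product of at most two functions $\langle\cdot,f\rangle$ with $|f|\le1$, and let $g$ be a standard Gaussian vector. For every Borel set $I\subseteq\mathbb R$,*
$$\Big|\mathbb E\,P(w)\mathbb 1_{\langle w,\hat h\rangle\in I}-\mathbb E\,P(g)\mathbb 1_{\langle g,\hat h\rangle\in I}\Big|\le C(\kappa\tau+\tau^2)\int_I\frac{dt}{1+t^2}.$$

How often a neuron separates $h$ from $\tilde h$ is governed by
$$\theta(h,\tilde h):=\Big|\frac h{|h|}-\frac{\tilde h}{|\tilde h|}\Big|+\sigma\Big|\frac1{|h|}-\frac1{|\tilde h|}\Big|.$$
From now on, $c_0\le1$ is the lower constant in (B.1). It depends only on Lemma 2.2.

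**Lemma 2.4.** *Let $h,\tilde h\neq0$ have length at least $c_0\sigma$. Suppose that $\|h\|_\infty\le c|h|$ and $\theta=\theta(h,\tilde h)\le c$. Then, for every linear form $\xi$ and every vector $v$,*
$$\mathbb E\,\xi^2\mathbb 1_B\le C\theta\,\mathbb E\xi^2,\qquad \mathbb E\langle w,v\rangle^2\mathbb 1_B\ge c\,\theta\operatorname{dist}(v,\mathbb Rh)^2.$$

### 2.4 Fluctuations across layers

Let $\mathcal F_\ell$ be generated by the first $\ell$ layers. We call a finite sequence *$\varepsilon$-negligible* if every sum of consecutive terms has absolute value at most $\varepsilon$.

**Lemma 2.5.** *Fix a constant $\varepsilon\in(0,1)$ and events $E_\ell\in\mathcal F_{\ell-1}$, $1\le\ell\le L$. Let $X_{\ell,1},\dots,X_{\ell,N}\in\mathbb R^2$ be $\mathcal F_\ell$-measurable, and put*
$$S_\ell=\frac2N\sum_iX_{\ell,i}X_{\ell,i}^T,\qquad \bar S_\ell=\mathbb E[S_\ell\mid\mathcal F_{\ell-1}].$$
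*Let $\Psi_\ell$ be $\mathcal F_{\ell-1}$-measurable real functions. Suppose that, on $E_\ell$:*

1. *given $\mathcal F_{\ell-1}$, the $X_{\ell,i}$ are independent with $\psi_2$-norms at most $C$;*
2. *the first two derivatives of $\Psi_\ell$ are bounded by $C$ at all positive semidefinite matrices within distance $c$ of $\bar S_\ell$.*

*Then, on an overwhelming event, $\mathbb 1_{E_\ell}\|S_\ell-\bar S_\ell\|\le\varepsilon$ for all $\ell$, and the sequence $\mathbb 1_{E_\ell}(\Psi_\ell(S_\ell)-\Psi_\ell(\bar S_\ell))$ is $\varepsilon$-negligible.*

The three preceding lemmas and this one are proved in Appendix A.

## 3 Pointwise bounds on the Jacobian

We describe an activation vector $h\ne0$ and a tangent vector $v$ by three functions of their Gram matrix:
$$r=|h|,\qquad \alpha=\langle v,h\rangle/r,\qquad q=\operatorname{dist}(v,\mathbb Rh)^2.$$
After one more layer, the expected Gram matrix is twice the second moment matrix of $(z_+,\langle w,v\rangle\mathbb 1_A)$.

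Suppose first that $w$ is Gaussian, so that $z=rg+\beta$ with $g$ standard normal. Put
$$F(r)=(2\mathbb Ez_+^2)^{1/2},\qquad \chi(r)=2\mathbb P(z>0),\qquad m=\sqrt{2/\pi}\;\mathbb E\beta.$$
Differentiation and Gaussian integration by parts give
$$FF'=2\mathbb E\,gz_+=r\chi,\qquad F'^2+FF''=2\mathbb E\,g^2\mathbb 1_A.$$
The expected Gram matrix therefore has the parameters
$$\big(F(r),\ F'(r)\alpha,\ \chi(r)q+F(r)F''(r)\alpha^2\big).\tag{3.1}$$
If $\sigma=0$, then $F(r)=r$ and $\chi=1$.

For general weights, call $h\ne0$ *$\varepsilon$-flat* if $|h|\ge c_0\sigma$ and $\|h\|_\infty\le\varepsilon|h|/\sqrt{L_*}$. Then $\kappa\tau+\tau^2\le2\varepsilon/L$ in Lemma 2.3. Conditioning on $\beta$ gives, for small $\varepsilon$, $\varepsilon$-flat $h$ and $|v|=1$:
$$\text{the second moments of }(z_+/r,\ \langle w,v\rangle\mathbb 1_A)\text{ are within }C\varepsilon/L\text{ of their Gaussian values.}\tag{3.2}$$

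**Lemma 3.1.** *If $\sigma=1$, then for all $r>0$,*
$$F\asymp1+r,\qquad F''\asymp(1+r)^{-3},\qquad 1-F'\asymp(1+r)^{-2},\qquad F-r-m\asymp(1+r)^{-1}.$$

*Proof.* Lemma 2.2, applied to Gaussian weights, gives $F^2\asymp1+r^2$ and
$$FF''=2\min_\lambda\mathbb E(g-\lambda z)^2\mathbb 1_A\asymp\min_\lambda\big((1-\lambda r)^2+\lambda^2\big)=\frac1{1+r^2}.$$
Since $t\mapsto t_+^2$ has a Lipschitz derivative, $F(r)^2=r^2+2mr+O(1)$. Thus $F(r)-r\to m$ as $r\to\infty$, and $F'(r)\to1$ by convexity. Now integrate $F''$ twice from infinity. ∎

The following Lyapunov function works for both signs of the bias mean.

**Lemma 3.2.** *Let $\sigma=1$ and $H(r)=F(r)-r-m+m_+$. For a sufficiently large constant $C_V$, put*
$$V(r,\alpha,q)=\frac q{rH(r)}+\frac{C_V\,\alpha^2}{1+m_+r}.$$
*If $r\ge c_0$, then $V\asymp(\alpha^2+q)/(1+\rho r)$, and the map (3.1) does not increase $V$.*

*Proof.* Lemma 3.1 gives $rH(r)\asymp1+m_+r$, which proves the first claim. The function $H$ is convex, $H'=F'-1<0$, and $F(r)-r\le H(r)$. Hence
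$$H(F(r))\ge H(r)-(1-F'(r))(F(r)-r)\ge F'(r)H(r).$$
After applying (3.1), the coefficient of $q$ is thus $F'/(rH(F))\le1/(rH(r))$. Since $m_+F(r)\ge m_+r$, the coefficient of $\alpha^2$ is
$$\frac{F''}{H(F)}+\frac{C_VF'^2}{1+m_+F}\le\frac{Cr^{-2}+C_V(1-cr^{-2})}{1+m_+r}.$$
It suffices to take $C_V\ge C/c$. ∎

Appendix B transfers these facts to the random network, with the following results.

**Lemma 3.3.** *Fix a small constant $\varepsilon>0$ and $x\in\mathbb R^d$, with $1\le|x|\le2$ if $\sigma=0$. Put $r_\ell=|h_\ell(x)|$. On an overwhelming event, the following hold for $1\le j\le\ell\le L$:*

1. *$h_\ell(x)$ is $\varepsilon$-flat, and $r_1\asymp1+|x|$;*
2. *the sequence $\ln(r_i/F(r_{i-1}))$, $2\le i\le L$, is $1$-negligible;*
3. *$c(1+|x|)/L\le r_\ell\le C(r_j+\sigma\sqrt\ell+\rho\ell)$;*
4. *if $\mathbb E\beta\ge0$, then $r_\ell\ge c(r_1+\rho\ell)$.*

*The constants in these four statements do not depend on $\varepsilon$.*

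For a set $T$ of neurons, let $D^T_\ell(x)$ be $D_\ell(x)$ with the states of the neurons in $T$ reversed.

**Proposition 3.4.** *Let $\sigma=1$. Fix $x\in\mathbb R^d$, an index $j\ge1$, and a deterministic set $T$ of at most $cN$ neurons. Let $v_j\in\mathbb R^N$ be $\mathcal F_j$-measurable, and put $v_\ell=D_\ell^T(x)W_\ell v_{\ell-1}$ for $\ell>j$. On an overwhelming event,*
$$|v_\ell|^2\le CG_\ell|v_j|^2\qquad\text{for all }j\le\ell\le L.$$

## 4 The upper bound

**Theorem 4.1.** *Under Assumption 2.1 and (2.1), with probability at least $1-C\exp(-cd\ln(\mathrm eL))$,*
$$\operatorname{Lip}(h_\ell)\le C\sqrt{G_\ell}\quad\text{for all }\ell\le L,\tag{4.1}$$
*and $\operatorname{Lip}_p(\Phi)\le CA_p(d)\sqrt{G_L\ln(\mathrm eL)}$ for all $p\in[1,\infty]$.*

*Proof sketch.* We cover a ball of radius exponential in $L$ by a net whose mesh is proportional to the distance from the origin. The large radius then adds only $\ln L$ to the entropy, and inputs outside the ball are rescaled to its boundary. By induction over the layers, every activation pattern beyond the first layer differs from that of a net point in only $O(d)$ neurons in total. Proposition 3.4 controls all such patterns at once. Coarser nets then bound the covering numbers needed for Dudley's inequality. The full proof is in Appendix C.

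## 5 The lower bound

**Theorem 5.1.** *Let $d\ge2$. Under Assumption 2.1 and (2.1), with probability at least $1-C\exp(-cd\ln(\mathrm eL))$,*
$$\operatorname{Lip}_p(\Phi)\ge cA_p(d)\sqrt{G_L\ln(\mathrm eL)}\qquad\text{for all }p\in[1,\infty].$$

The main step is to separate tangent vectors at nearby inputs. Let $\mathcal U$ denote the event (4.1).

**Proposition 5.2.** *There is a constant $\theta_*\in(0,1/2)$ with the following property. Suppose that $d\ln(\mathrm eL)\ge C$, and that either $\sigma=0$ and $R=1$, or $\rho>0$ and $R=1/\rho$. Let $x_0\perp\nu$ be unit vectors with $\|x_0\|_\infty\le2/\sqrt d$. Let $y,\tilde y\perp x_0$ satisfy*
$$|y|,|\tilde y|\le\theta_*,\qquad|y-\tilde y|\ge\theta_*/\sqrt{\mathrm eL},$$
*and put $x=R(x_0+y)$, $\tilde x=R(x_0+\tilde y)$. On the intersection of $\mathcal U$ with an overwhelming event, no pre-activation vanishes at $x$ or $\tilde x$, and*
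$$|J_L(x)\nu-J_L(\tilde x)\nu|\ge c\sqrt{G_L}.$$

*Proof sketch.* Let $\theta_\ell=\theta(h_\ell(x),h_\ell(\tilde x))$. If $\sum_\ell\theta_\ell$ is small, the difference of the activation vectors evolves like a tangent vector, which forces $\theta_\ell\ge c/L$. So the sum is always bounded below. By Lemma 2.4, the neurons that separate the two inputs increase the normalized squared distance between the tangent vectors by $c\theta_\ell$ in each layer, as long as that distance is small. Appendix D contains the full proof and the deduction of Theorem 5.1.

Theorems 4.1 and 5.1 together give our main result.

**Theorem 5.3.** *For every $K\ge3$ there are $C,c>0$ such that the following holds. Let $\Phi$ satisfy Assumption 2.1. Put $\kappa=|\mathbb E\omega^3|$ and $\rho=(\mathbb E\beta)_+/\|\beta\|_{L^2}$, with $\rho=0$ if $\beta=0$. Suppose that*
$$d\ge2\qquad\text{and}\qquad N\ge C\,dL(1+\kappa^2L)\ln(\mathrm eL).$$
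*Then, with probability at least $1-C\exp(-cd\ln(\mathrm eL))$, simultaneously for all $p\in[1,\infty]$,*
$$c\,A_p(d)\sqrt{(1+\rho^2L)\ln(\mathrm eL)}\le\operatorname{Lip}_p(\Phi)\le C\,A_p(d)\sqrt{(1+\rho^2L)\ln(\mathrm eL)}.$$

# Appendix

## A Proofs of the preliminary results

For a unit vector $f$, the variable $\langle w,f\rangle$ is centered with variance one and bounded density, so $\mathbb E\langle w,f\rangle_+\ge c$. If $\sigma=1$, then $\|\beta\|_{\psi_2}\le K$ and $\|\beta_+\|_{L^2}\ge c$. The Paley–Zygmund inequality gives
$$\mathbb P(\langle w,f\rangle\ge c)\ge c,\qquad \mathbb P(c\sigma\le\beta\le C\sigma)\ge c.\tag{A.1}$$

**Proof of Lemma 2.2.** For $f\ne0$, the density bound gives $\mathbb P(|\xi|\le s|f|)\le Cs$. Taking $s=\mathbb P(E)/(2C)$ proves the first claim.

Up to a null set, $A$ contains $E=\{\langle w,h\rangle\ge0,\ \beta\ge c\sigma\}$, and $\mathbb P(E)\ge c$ by (A.1). Hence $\|\xi\mathbb 1_E\|_{L^2}$ is at least $c|f|$. By the triangle inequality it is also at least $c\sigma|t|-|f|$. These two bounds give the last claim. ∎

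**Proof of Lemma 2.3.** *Step 1 (One coordinate).* We have
$$|\mathbb E\mathrm e^{is\omega}|\le\exp(-c\min\{s^2,1\}).\tag{A.2}$$
Indeed, let $\omega'$ be an independent copy of $\omega$. Then $1-|\mathbb E\mathrm e^{is\omega}|^2=\mathbb E(1-\cos s(\omega-\omega'))$. The difference $\omega-\omega'$ has density at most $K$ and lies in $[-2,2]$ with probability at least $1/2$. The points $y\in[-2,2]$ with $\operatorname{dist}(sy,2\pi\mathbb Z)<\gamma\min\{|s|,1\}$ form a set of measure at most $C\gamma$. A small constant $\gamma$ yields (A.2).

*Step 2 (Decay).* Let $X$ have independent coordinates, each distributed as $\omega$ or as a standard normal, except for at most one that is zero. Let $\Pi$ be a product of at most four functions $\langle\cdot,f\rangle$ with $|f|\le1$, and put $\psi(s)=|\mathbb E\,\Pi(X)\mathrm e^{is\langle X,\hat h\rangle}|$. We claim that
$$\psi(s)\le C\mathrm e^{-cs^2}\quad(|s|\le1/\tau),\qquad\int_{|s|>1/\tau}\psi(s)\,ds\le C\mathrm e^{-c/\tau^2}.\tag{A.3}$$

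Since $\tau$ is small, the non-zero coordinates can be split into seven blocks, each with $\sum\hat h_j^2\ge1/8$. Let $\phi_k$ be the characteristic function of $\sum\hat h_jX_j$ over block $k$. By (A.2),
$$|\phi_k(s)|\le\exp(-c\min\{s^2,\tau^{-2}\}).$$
Plancherel's theorem and the density bound give $\|\phi_k\|_{L^2}\le C$.

Expand $\Pi$ into at most $7^4$ products of block sums. Each product has bounded first absolute moment and is independent of at least three blocks. Thus $\psi\le C\sum_{k_1<k_2<k_3}|\phi_{k_1}\phi_{k_2}\phi_{k_3}|$. Bounding one factor pointwise, and the other two by $1$ or by Cauchy–Schwarz, proves (A.3).

*Step 3 (Lindeberg replacement).* Let $\Pi$ be $P$ or $P\cdot\langle\cdot,\hat h\rangle^2$, and put $\varphi_s=\Pi\,\mathrm e^{is\langle\cdot,\hat h\rangle}$. For $|s|\le1/\tau$, replace the coordinates of $w$ by Gaussian ones, one at a time.

At step $j$, let $\Theta(y)$ be the expectation of $\varphi_s$ with coordinate $j$ fixed at $y$. Let $\tau_j$ be the largest absolute value among the $j$th coordinates of $\hat h$ and of the vectors defining $P$, so that $\sum_j\tau_j^2\le3$. Each differentiation in $y$ produces one of these coordinates as a factor, and all but at most two of the factors equal $\hat h_j$. Hence (A.3) gives
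$$|\Theta^{(k)}(y)|\le C\tau_j^2\tau^{k-2}(1+|y|)^4(1+|s|)^4\mathrm e^{-cs^2},\qquad k=3,4.$$
The first two moments of $\omega$ are those of a standard normal. By Taylor's formula, the replacement changes the expectation by at most $C\tau_j^2(\kappa\tau+\tau^2)(1+|s|)^4\mathrm e^{-cs^2}$. Summing over $j$, and using (A.3) for $|s|>1/\tau$, we get
$$\int_{\mathbb R}|\mathbb E\varphi_s(w)-\mathbb E\varphi_s(g)|\,ds\le C(\kappa\tau+\tau^2).$$

The difference in the lemma is a signed measure in $I$. By Fourier inversion for the two choices of $\Pi$, both its density and $t^2$ times its density are bounded by $C(\kappa\tau+\tau^2)$. ∎

**Proof of Lemma 2.4.** Assume $\theta>0$, and write $r=|h|$, $\tilde r=|\tilde h|$, $\hat h=h/r$ and $Z=z/r$.

*Upper estimate.* Every linear form with $\mathbb E\xi^2\le1$ satisfies
$$\mathbb E(1+\xi^4)\mathbb 1_{|Z|\le s}\le Cs\qquad(s>0).\tag{A.4}$$
To see this, split the coordinates into two blocks, each with $\sum\hat h_j^2\ge1/3$. Write $\xi=\xi_1+\xi_2$, where $\xi_1$ involves $\beta$ and the first block, and $\xi_2$ involves the second block. Given $\beta$ and either block, $Z$ has a bounded density. Apply this to each term of $\xi^4\le8\xi_1^4+8\xi_2^4$.

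The linear form $\zeta=(\tilde z/\tilde r-Z)/\theta$ has $\mathbb E\zeta^2\le1$, and $|Z|\le\theta|\zeta|$ on $B$. Therefore
$$\mathbb 1_B\le\mathbb 1_{|Z|\le\theta}+\sum_{j\ge0}4^{-j}\zeta^2\,\mathbb 1_{|Z|\le2^{j+1}\theta}.$$
Multiply by $\xi^2$, use $\xi^2\zeta^2\le\xi^4+\zeta^4$, and apply (A.4).

*Lower estimate.* Write $\tilde h/\tilde r=\hat h\cos\phi+f\sin\phi$, with a unit vector $f\perp\hat h$ and small $\phi\ge0$. Put $y_1=\langle w,\hat h\rangle$ and $y_2=\langle w,f\rangle$.

Let $I\subseteq[-C,C]$ be an interval of positive length. Lemma 2.3 gives $\mathbb P(y_1\in I)\asymp|I|$. It also shows that, given $y_1\in I$, the variable $y_2$ has mean $O(\|\hat h\|_\infty)$ and bounded second moment. Its conditional density is bounded, by the two-dimensional density bound. So its positive and negative parts both have conditional mean at least $c$. Paley–Zygmund yields a constant $c_1$ with
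$$\mathbb P(\pm y_2\ge c_1\mid y_1\in I)\ge c_1\quad\text{for both signs.}$$
The two-dimensional density bound also gives, for a small $c$,
$$\mathbb P\big(|\langle w,v\rangle|<c\operatorname{dist}(v,\mathbb Rh)\ \big|\ y_1\in I\big)\le c_1/2.$$
Consequently,
$$\mathbb E\langle w,v\rangle^2\mathbb 1_{y_1\in I,\ \pm y_2\ge c_1}\ge c|I|\operatorname{dist}(v,\mathbb Rh)^2.\tag{A.5}$$

Now condition on a value $\beta\in[c\sigma,C\sigma]$, as in (A.1). Put $t_0=-\beta/r$ and $\gamma=\beta/(\tilde r\cos\phi)-\beta/r$. Then $|t_0|\le C$, $|\gamma|+\phi\asymp\theta$, and
$$A=\{y_1>t_0\},\qquad\tilde A=\{y_1>t_0-\gamma-y_2\tan\phi\}.$$
If $\gamma\ge0$, then $B$ contains $\{y_1\in I,\ y_2\ge c_1\}$ for $I=(t_0-\gamma-c_1\tan\phi,\,t_0)$. If $\gamma<0$, it contains $\{y_1\in I,\ y_2\le-c_1\}$ for $I=(t_0,\,t_0-\gamma+c_1\tan\phi)$. In both cases $|I|\asymp\theta$, and (A.5) finishes the proof. ∎

**Proof of Lemma 2.5.** We set all terms to zero outside $E_\ell$. By Bernstein's inequality, $\|S_\ell-\bar S_\ell\|\le c\varepsilon/\sqrt L$ for all $\ell$, except with probability $CL\exp(-c\varepsilon^2N/L)$. Taylor's formula then gives
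$$\Psi_\ell(S_\ell)-\Psi_\ell(\bar S_\ell)=\zeta_\ell+\zeta'_\ell,\qquad\zeta_\ell=\langle\nabla\Psi_\ell(\bar S_\ell),S_\ell-\bar S_\ell\rangle,\qquad|\zeta'_\ell|\le\frac\varepsilon{2L}.$$
Given $\mathcal F_{\ell-1}$, the variable $\zeta_\ell$ is an average of $N$ independent centered variables with bounded $\psi_1$-norm. Thus $\mathbb E[\mathrm e^{\lambda\zeta_\ell}\mid\mathcal F_{\ell-1}]\le\mathrm e^{C\lambda^2/N}$ for $|\lambda|\le cN$. Iterating and taking $\lambda=\pm c\varepsilon N/L$ gives
$$\mathbb P(|\zeta_1+\dots+\zeta_k|>\varepsilon/4)\le2\exp(-c\varepsilon^2N/L).$$
A union bound over $k$ finishes the proof, since $N/L\ge n$. ∎

## B Proof of the pointwise bounds

**Proof of Lemma 3.3.** By Lemma 2.2 and Bernstein's inequality, on an overwhelming event,
$$c_0(r_{\ell-1}+\sigma)\le r_\ell\le C(r_{\ell-1}+\sigma)\qquad(1\le\ell\le L).\tag{B.1}$$
Given $\mathcal F_{\ell-1}$, each coordinate of $h_\ell(x)$ has $\psi_2$-norm at most $C(r_{\ell-1}+\sigma)/\sqrt N$. It therefore exceeds $\varepsilon c_0(r_{\ell-1}+\sigma)/\sqrt{L_*}$ with probability at most $2\mathrm e^{-c\varepsilon^2n}$. This proves (1).

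For (2), apply Lemma 2.5 on the events that $h_{\ell-1}(x)$ is $\varepsilon$-flat. Use the copies of $(z_+/r_{\ell-1},0)$ given by the neurons of layer $\ell$, and $\Psi(S)=\frac12\ln S_{11}$. By (3.2), $\Psi(\bar S_\ell)$ is within $C\varepsilon/L$ of $\ln(F(r_{\ell-1})/r_{\ell-1})$. Hence $\eta_\ell=\ln(r_\ell/F(r_{\ell-1}))$ is $C\varepsilon$-negligible.

If $\sigma=0$, this gives $r_\ell\asymp1$, and (3) and (4) follow. Let $\sigma=1$ and put $\bar r_i=r_i\exp(-\eta_2-\dots-\eta_i)\asymp r_i$. By Lemma 3.1,
$$\bar r_{i+1}-\bar r_i=\lambda_i(F(r_i)-r_i),\qquad\lambda_i\in[1/\mathrm e,\mathrm e],\qquad m\le F(r_i)-r_i\le m+\frac C{1+r_i}.$$
The increments are bounded, so $r_1\le C(r_\ell+L)\le CLr_\ell$. They are at most $C(\rho+\ell^{-1/2})$ whenever $\bar r_i\ge\sqrt\ell$. Summing from the last index in $[j,\ell]$ with $\bar r_i<\sqrt\ell$, or from $j$ if there is none, gives the upper bound in (3). If $m\ge0$, the increments are at least $c\rho$, which gives (4). ∎

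**Proof of Proposition 3.4.** The case $v_j=0$ is trivial. Let $V_\ell$ be the value of $V$ at the pair $(h_\ell(x),v_\ell)$, and let $t_\ell$ be the number of neurons of $T$ in layer $\ell$. For $\ell>j$, let $E_\ell$ be the event that $h_{\ell-1}(x)$ is $\varepsilon$-flat and $v_{\ell-1}\ne0$.

On $E_\ell$, the Gram matrix $S_\ell$ of $(h_\ell(x)/r_{\ell-1},\ v_\ell/|v_{\ell-1}|)$ has the form required in Lemma 2.5. Let $S_\ell^{\rm G}$ be the conditional mean it would have for Gaussian $W_\ell$ and $T=\emptyset$. By Lemma 2.2, the diagonal entries of $S_\ell^{\rm G}$ are of order one. Reversing one neuron changes the mean by at most $C/N$, so (3.2) gives
$$\|\bar S_\ell-S_\ell^{\rm G}\|\le C(\varepsilon/L+t_\ell/N).$$

Write $\ln V_\ell=\Psi_\ell(S_\ell)$ by substituting
$$r=r_{\ell-1}\sqrt{S_{11}},\qquad\alpha^2=|v_{\ell-1}|^2\frac{S_{12}^2}{S_{11}},\qquad q=|v_{\ell-1}|^2\Big(S_{22}-\frac{S_{12}^2}{S_{11}}\Big).$$
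For $r\ge c$, the two coefficients in $V$ are comparable, and $|rH'|+|r^2H''|\le CH$ by Lemma 3.1. Hence $\Psi_\ell$ has bounded first and second derivatives on the convex set of positive semidefinite matrices with diagonal entries in $[c,C]$.

Lemma 3.2 says that $\Psi_\ell(S_\ell^{\rm G})\le\ln V_{\ell-1}$. On the events of Lemmas 2.5 and 3.3, $S_\ell$ is close to $S^{\rm G}_\ell$, so by induction all the $E_\ell$ occur. Moreover,
$$\ln V_\ell\le\ln V_{\ell-1}+C(\varepsilon/L+t_\ell/N)+\eta_\ell$$
with an $\varepsilon$-negligible sequence $\eta$. Summing gives $V_\ell\le CV_j$. By Lemma 3.3(3),
$$\frac{|v_\ell|^2}{|v_j|^2}\le C\,\frac{1+\rho r_\ell}{1+\rho r_j}\le C(1+\rho\sqrt\ell+\rho^2\ell)\le CG_\ell.\qquad∎$$

## C Proof of Theorem 4.1

By (2.2), the case $\beta=0$ follows from the case of a standard normal $\beta$. So let $\sigma=1$. Since $|v|\le d^{-1/2}A_p(d)\|v\|_p$, it suffices to treat $p=2$.

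**Step 1 (Nets).** On an overwhelming event, $\|W_\ell\|\le C$ and $|b_\ell|\le C$ for all $\ell\le L$ [18, Theorem 4.4.5]. For $\lambda\ge1$, the vector $h_\ell(x)/\lambda$ is computed at the input $x/\lambda$ by the network with biases divided by $\lambda$. Induction over the layers gives a constant $C_2\ge2$ with
$$|h_\ell(x)/\lambda-h_\ell(x/\lambda)|\le C_2^L,\qquad|b_\ell|\le C_2^L.\tag{C.1}$$

For an integer $1\le k\le N/\mathrm e$, put
$$\delta=\frac k{NL},\qquad\mu=c_2\delta^4,\qquad R_k=\frac{C_2^L}{\mu},$$
where $c_2$ is fixed in Step 3. Cover the unit ball and each dyadic shell up to radius $R_k$ separately. This gives a set $\mathcal P_k$ such that every $x$ with $|x|\le R_k$ has a point $x^*\in\mathcal P_k$ with $|x-x^*|\le\mu(1+|x^*|)$. Since $\delta\le1/(\mathrm eL)$,
$$\#\mathcal P_k\le C\ln(R_k)\,(C/\mu)^d\le\delta^{-C_3d}$$
for a constant $C_3\ge1$. For arbitrary $x\in\mathbb R^d$, put $\lambda=\max\{1,|x|/R_k\}$ and let $\pi_k(x)$ be the net point assigned to $x/\lambda$. From now on, $k\ge k_0:=\lceil2C_3d\rceil$.

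The first-layer patterns $\{D_1(x):x\in\mathbb R^d\}$ are traces of homogeneous half-spaces in $\mathbb R^{d+1}$, so they have VC dimension at most $d+1$. By the Sauer–Shelah lemma there are at most $\mathrm e^{CM}$ of them. By Haussler's theorem [11], they are covered by at most $\mathrm e(d+2)(2\mathrm eN/k)^{d+1}$ Hamming balls of radius $k$.

Let $\mathcal J_0=\{I\}$. For $\ell\ge1$, let $\mathcal J_\ell$ consist of the matrices
$$D^T_\ell(x^*)W_\ell\cdots D^T_2(x^*)W_2\,D\,W_1,$$
where $x^*\in\mathcal P_{k_0}$, $\#T\le2k_0$, and $D$ is a first-layer pattern. We enumerate these patterns in an $\mathcal F_1$-measurable way. Then $\mathcal J_\ell$ is a list of at most $\mathrm e^{CM}$ matrices, each $\mathcal F_\ell$-measurable.

**Step 2 (The good event).** Let $z_{\ell,i}(x)$ be the $i$th coordinate of $\sqrt{N/2}\,(W_\ell h_{\ell-1}(x)+b_\ell)$. For $\ell\ge2$, call the neuron $(\ell,i)$ *uncertain* at $x^*\in\mathcal P_k$ if
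$$|z_{\ell,i}(x^*)|<c_3\delta^2|h_{\ell-1}(x^*)|.$$
By the density bound, we can choose $c_3$ so that this has conditional probability at most $\delta^2/\mathrm e$ given $\mathcal F_{\ell-1}$. Put $s_*=\lfloor c_4N/L_*^2\rfloor$ for a small constant $c_4$. We claim that the following all hold with probability at least $1-C\exp(-cd\ln(\mathrm eL))$.

- **(E1)** $|h_\ell(x^*)|\ge c(1+|x^*|)/L$ for all $\ell\ge1$, all $k$ and all $x^*\in\mathcal P_k$.
- **(E2)** For all $k$, fewer than $k$ neurons are uncertain at each $x^*\in\mathcal P_k$.
- **(E3)** $\|J\|\le C_1\sqrt{G_\ell}$ for all $\ell$ and all $J\in\mathcal J_\ell$.
- **(E4)** $|D_L^T(x^*)W_L\cdots D^T_{j+1}(x^*)W_{j+1}v|\le C\sqrt{G_L}\,|v|$ whenever $j\ge1$, $x^*\in\mathcal P_{k_0}$, $\#T\le2k_0$, and $v$ has at most $s_*$ non-zero entries.
- **(E5)** For all $\ell$, all $s\ge1$ and all $J\in\mathcal J_{\ell-1}$, any $s$ rows of $W_\ell J$ form a matrix of norm at most $C\|J\|\sqrt{(s\ln(\mathrm eN/s)+M)/N}$.

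Property (E1) follows from Lemma 3.3, because the nets have at most $\mathrm e^{CM}$ points in total.

For (E2), successive conditioning bounds the probability of $k$ uncertain neurons at one point by $\binom{NL}k(\delta^2/\mathrm e)^k\le\delta^k$. The total failure probability is thus at most
$$\sum_{k\ge k_0}\delta^{k-C_3d}\le\sum_{k\ge k_0}(\mathrm eL)^{-k/2}\le C(\mathrm eL)^{-d}.$$

For (E3), apply Proposition 3.4 with $j=1$ and $v_1=DW_1v$, where $v$ runs through a $1/2$-net of the unit sphere. The constant $C_1$ does not depend on $c_2$ or $C_3$.

For (E4), apply the same proposition to $1/2$-nets of the unit spheres of all $s_*$-dimensional coordinate subspaces. The logarithm of the number of these vectors is at most $Cs_*\ln(\mathrm eN/s_*)\le C\sqrt{c_4}\,n$. The union bound therefore succeeds for small $c_4$.

For (E5), condition on $\mathcal F_{\ell-1}$. For unit vectors $v,v'$, the variable $\langle v',W_\ell Jv\rangle$ has $\psi_2$-norm at most $C\|J\|/\sqrt N$. Take a union bound over $\ell$, $s$, $J$, the row sets, and $9^{d+s}$ pairs of net points. With a suitable $C$ in (E5), the failure probability is at most $\mathrm e^{-M}$.

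Steps 3 and 4 are deterministic on the event just described.

**Step 3 (Few neurons change state).** Suppose that $\operatorname{Lip}(h_j)\le C_1\sqrt{G_j}$ for $1\le j<\ell$. Fix $x$ and $k$, and put $x^*=\pi_k(x)$. If $\lambda>1$, then $C_2^L=\mu R_k\le2\mu(1+|x^*|)$. Using (C.1) in that case, and $G_j\le2L$, we obtain for $1\le j<\ell$
$$\sqrt{2/N}\,\big|z_{j+1}(x)/\lambda-z_{j+1}(x^*)\big|\le C\sqrt L\,\mu(1+|x^*|)\le CL^{3/2}\mu\,|h_j(x^*)|,$$
where the last step is (E1).

Consider a neuron of layer $j+1$ that is not uncertain at $x^*$ and has different states at $x$ and $x^*$. Its coordinate in $z_{j+1}(x)/\lambda-z_{j+1}(x^*)$ has absolute value at least $c_3\delta^2|h_j(x^*)|$. The number of such neurons is therefore at most
$$CNL^3\mu^2\delta^{-4}=Cc_2^2\,NL^3\delta^4\le\delta N=k/L,$$
if $c_2$ is small. Together with (E2), this shows:
$$\text{the patterns of }x\text{ and }\pi_k(x)\text{ differ in at most }2k\text{ neurons of layers }2,\dots,\ell.\tag{C.2}$$

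For $k=k_0$, we conclude that $J_\ell(x)\in\mathcal J_\ell$ for every $x$. Then (E3) gives $\operatorname{Lip}(h_\ell)\le C_1\sqrt{G_\ell}$. Since $J_1(x)\in\mathcal J_1$ by definition, induction proves (4.1), as well as (C.2) for $\ell=L$ and every $k$.

**Step 4 (Covering numbers).** We show that, in the spectral norm,
$$\ln\mathcal N\big(\{J_L(x):x\in\mathbb R^d\},\gamma\big)\le Cd\ln(\mathrm eL/\gamma),\qquad0<\gamma\le1.\tag{C.3}$$
Put $k=\lfloor c_5N\gamma^4/L^8\rfloor$. For small $c_5$ we have $4k\le s_*$.

Suppose first that $k<\max\{k_0,M\}$. Then $N\gamma^4/L^8\le CM\le Cd\sqrt{NL/d}$, and hence $\ln(N/d)\le C\ln(\mathrm eL/\gamma)$. In this case (C.3) follows from $\#\mathcal J_L\le\mathrm e^{CM}$.

Otherwise, classify inputs by $\pi_k(x)$ and by a Hamming ball of radius $k$ containing $D_1(x)$. There are at most $(\mathrm eL/\gamma)^{Cd}$ classes. If $x,y$ lie in one class, each $D_\ell(x)-D_\ell(y)$ has at most $4k$ non-zero entries. We use the identity
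$$J_L(x)-J_L(y)=\sum_{\ell=1}^LD_L(x)W_L\cdots D_{\ell+1}(x)W_{\ell+1}\,\big(D_\ell(x)-D_\ell(y)\big)W_\ell J_{\ell-1}(y).$$
By (C.2) for $k_0$, properties (E3)–(E5) apply to its factors. Thus, for small $c_5$,
$$\|J_L(x)-J_L(y)\|\le CLG_L\sqrt{k\ln(\mathrm eN/k)/N}\le CL^2(k/N)^{1/4}\le\gamma.$$
This proves (C.3).

**Step 5 (The output layer).** The set $\mathcal L=\{J_L(x)v:x\in\mathbb R^d,\ |v|\le1\}$ contains $0$ and has diameter at most $C\sqrt{G_L}$. By (C.3) and a net for $v$, it satisfies $\ln\mathcal N(\mathcal L,C\gamma\sqrt{G_L})\le Cd\ln(\mathrm eL/\gamma)$.

Given the hidden layers, $t\mapsto\langle a,t\rangle$ has sub-gaussian increments. The tail form of Dudley's inequality [18, Theorem 8.1.6] gives
$$\operatorname{Lip}_2(\Phi)\le\sup_{t\in\mathcal L}\langle a,t\rangle\le C\sqrt{G_L}\Big(\int_0^1\sqrt{d\ln(\mathrm eL/\gamma)}\,d\gamma+u\Big)$$
with probability at least $1-2\mathrm e^{-u^2}$. Take $u=\sqrt{d\ln(\mathrm eL)}$. ∎

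## D Proof of Theorem 5.1

### D.1 Proof of Proposition 5.2

We write $h_\ell=h_\ell(x)$, $r_\ell=|h_\ell|$ and $u_\ell=J_\ell(x)\nu$, and mark the same quantities at $\tilde x$ with a tilde. Put
$$\Delta_\ell=\frac{\tilde h_\ell-h_\ell}{|\tilde x-x|},\qquad\theta_\ell=\theta(h_\ell,\tilde h_\ell).$$
By the definition of $\theta$,
$$\theta_\ell\ge\operatorname{dist}(\tilde h_\ell/\tilde r_\ell,\mathbb Rh_\ell)=\frac{|\tilde x-x|}{\tilde r_\ell}\operatorname{dist}(\Delta_\ell,\mathbb Rh_\ell).\tag{D.1}$$
The unit vectors $u_0$ and $\Delta_0$ are orthogonal to $x_0$, so both have distance at least $1/2$ from $\mathbb Rx$.

If $L=1$, then $d$ is large, $\|x\|_\infty/|x|\le2/\sqrt d+\theta_*$ is small, and $\theta_0\asymp\theta_*$. Lemma 2.4 gives $\mathbb E|u_1-\tilde u_1|^2=2\mathbb E\langle w,\nu\rangle^2\mathbb 1_B\ge c$. The claim then follows from Bernstein's inequality, since the pre-activations are almost surely non-zero. From now on, $L\ge2$.

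**Step 1 (A priori bounds).** We work on $\mathcal U$ and on the events of Lemma 3.3 for $x$ and $\tilde x$. The parameter $\varepsilon$ is chosen at the end. Only the probability estimates and $C_{\rm w}$ depend on it.

Lemma 3.3 gives $r_\ell\asymp\tilde r_\ell\asymp R+\rho\ell=RG_\ell$. In particular, almost surely no pre-activation vanishes. Hence (4.1) implies
$$|u_\ell|,\ |\tilde u_\ell|,\ |\Delta_\ell|\le C\sqrt{G_\ell},\qquad\theta_\ell\le C|\tilde h_\ell-h_\ell|/r_\ell\le C\theta_*.$$
We take $\theta_*$ so small that Lemma 2.4 applies to $(h_\ell,\tilde h_\ell)$, in either order, for all $\ell\ge1$.

Put $\Gamma_\ell=\prod_{j=1}^{\ell-1}\chi(r_j)$, which is $\mathcal F_{\ell-1}$-measurable. We claim that $\Gamma_\ell\asymp G_\ell$. This is trivial for $\sigma=0$. For $\sigma=1$ we have $F'(r_j)=r_j\chi(r_j)/F(r_j)\ge c$, and Lemma 3.1 gives
$$0\le\sum_j(1-F'(r_j))\le C\sum_{j\ge1}\frac{\rho^2}{(1+\rho^2j)^2}\le C.$$
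Thus $\prod_jF'(r_j)\asymp1$. By Lemma 3.3(2), $\Gamma_\ell\asymp\prod_{j=1}^{\ell-1}F(r_j)/r_j\asymp r_\ell/r_1\asymp G_\ell$.

**Step 2 (One layer).** For each of the three sequences $v=u$, $\Delta$, $u-\tilde u$, put
$$Y_\ell(v)=\operatorname{dist}(v_\ell,\mathbb Rh_\ell)^2/\Gamma_\ell.$$
By Step 1, $Y_\ell(v)\le C$. Condition on $\mathcal F_{\ell-1}$ and use the notation of Section 2.3 for the pair $(h_{\ell-1},\tilde h_{\ell-1})$. The coordinates of $v_\ell$ are independent copies of $\sqrt{2/N}\,X$, where $X$ is, respectively,
$$\langle w,u_{\ell-1}\rangle\mathbb 1_A,\qquad\frac{\tilde z_+-z_+}{|\tilde x-x|},\qquad\langle w,u_{\ell-1}\rangle\mathbb 1_A-\langle w,\tilde u_{\ell-1}\rangle\mathbb 1_{\tilde A}.$$
The second expression is bounded in absolute value by $|\langle w,\Delta_{\ell-1}\rangle|$.

Define $Q(X)=2\min_\lambda\mathbb E(X-\lambda z_+)^2$. Apply Lemma 2.5 to the copies of $(z_+/r_{\ell-1},\,X/\sqrt{\Gamma_\ell})$, with $\Psi(S)=S_{22}-S_{12}^2/S_{11}$. For $E_\ell$, take the event that $r_0,\dots,r_{\ell-1}\ge c$ and that $u_{\ell-1},\tilde u_{\ell-1},\Delta_{\ell-1}$ have length at most $C\sqrt{\Gamma_\ell}$. On $E_\ell$, the entry $\bar S_{11}$ is at least $c$ by Lemma 2.2, and by Step 1 all the $E_\ell$ occur. After intersecting with an overwhelming event, we obtain
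$$Y_\ell(v)=Q(X)/\Gamma_\ell+\eta_\ell(v),\qquad1\le\ell\le L,\tag{D.2}$$
with $\varepsilon$-negligible sequences $\eta(v)$.

Let $\ell\ge2$ and $X_0=\langle w,v_{\ell-1}\rangle\mathbb 1_A$. By (3.1), (3.2) and $F''\ge0$,
$$Q(X_0)/\Gamma_\ell\ge Y_{\ell-1}(v)-C\varepsilon/L.\tag{D.3}$$
In all three cases, $X=X_0$ outside $B$. For $\lambda\in\mathbb R$ and the linear form $\xi=\langle w,v_{\ell-1}\rangle-\lambda z$, we therefore have the pointwise inequality
$$(X-\lambda z_+)^2=(\xi\mathbb 1_A+X-X_0)^2\ge\xi^2\mathbb 1_A-2\xi^2\mathbb 1_B+\tfrac12(X-X_0)^2.$$
Lemmas 2.2 and 2.4 give $\mathbb E\xi^2\mathbb 1_B\le C\theta_{\ell-1}\mathbb E\xi^2\mathbb 1_A$. Minimizing over $\lambda$ yields
$$Q(X)\ge(1-C_4\theta_{\ell-1})Q(X_0)+\mathbb E(X-X_0)^2,\tag{D.4}$$
where $\theta_*$ is small enough that $C_4\theta_{\ell-1}\le1$.

**Step 3 (The sum of the $\theta_\ell$).** In the first layer, $\mathbb P(A\cap\tilde A)\ge c$ for small $\theta_*$. This follows from (A.1) for $x_0$ and Chebyshev's inequality for $\langle w,y\rangle$ and $\langle w,\tilde y\rangle$.

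For $v=u$ and $v=\Delta$, we have $X-\lambda z_+=\langle w,v_0-\lambda x\rangle-\lambda\beta$ on $A\cap\tilde A$. Since $|v_0-\lambda x|\ge1/2$, Lemma 2.2 gives $Q(X)\ge c$. For small $\varepsilon$, (D.2) then gives $Y_1(u)\ge c$ and $Y_1(\Delta)\ge c$.

For $v=u$ we have $X=X_0$. Summing (D.2) and (D.3) gives $Y_\ell(u)\ge c$ for all $\ell$, if $\varepsilon$ is small. Exchanging $x$ and $\tilde x$, we likewise obtain
$$\operatorname{dist}(\tilde u_\ell,\mathbb R\tilde h_\ell)^2\ge cG_\ell.\tag{D.5}$$

Put $\Theta=\theta_1+\dots+\theta_{L-1}$. For $v=\Delta$, (D.2)–(D.4) give $Y_\ell(\Delta)\ge c-C\Theta-C\varepsilon$. If $\Theta$ is below a small constant, then $Y_\ell(\Delta)\ge c$ for all $\ell$, and (D.1) gives
$$\theta_\ell\ge c\,\frac{R\theta_*/\sqrt{\mathrm eL}}{RG_\ell}\sqrt{G_\ell}\ge\frac cL.$$
In either case, $\Theta\ge c$, with a constant independent of $\varepsilon$.

**Step 4 (Separation).** For $v=u-\tilde u$, Lemma 2.4 and (D.5) give
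$$\mathbb E(X-X_0)^2=\mathbb E\langle w,\tilde u_{\ell-1}\rangle^2\mathbb 1_B\ge c_6\theta_{\ell-1}\Gamma_\ell.$$
By (D.2)–(D.4), the sequence $Y_\ell=Y_\ell(u-\tilde u)$ satisfies
$$Y_\ell-\frac{c_6}{C_4}\ge(1-C_4\theta_{\ell-1})\Big(Y_{\ell-1}-\frac{c_6}{C_4}\Big)+\eta_\ell,\qquad2\le\ell\le L,$$
with a $C\varepsilon$-negligible sequence $\eta$.

Iterate this inequality, starting from $Y_1\ge0$. The term $\eta_\ell$ receives the weight $\prod_{j=\ell}^{L-1}(1-C_4\theta_j)$. These weights lie in $[0,1]$ and increase with $\ell$, so summation by parts bounds the weighted sum by $C\varepsilon$. Hence, for small $\varepsilon$,
$$Y_L\ge\frac{c_6}{C_4}\big(1-\mathrm e^{-C_4\Theta}\big)-C\varepsilon\ge c.$$
It follows that $|u_L-\tilde u_L|^2\ge\Gamma_LY_L\ge cG_L$. ∎

### D.2 The output layer

We use two theorems of Talagrand.

- **Bernoulli minoration** (see [3, Theorem 2.7]). Let $t_1,\dots,t_k$ have pairwise Euclidean distances at least $s$, and let $\|t_j\|_\infty\le s'$ for all $j$. If $\epsilon$ is a vector of independent symmetric signs, then $\mathbb E\max_j\langle\epsilon,t_j\rangle\ge c\min\{s\sqrt{\ln k},\,s^2/s'\}$.
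- **Convex concentration** (see [18, Theorem 5.2.16]). A convex $1$-Lipschitz function of independent variables bounded by $U$ deviates from its mean by more than $u$ with probability at most $2\exp(-cu^2/U^2)$.

Because of the factor $C$ in the failure probability, we may assume that $d\ln(\mathrm eL)$ is large. If $\rho=0$, then by (2.2) we may assume that $\sigma=0$.

Let $\nu$ be $(1,0,\dots,0)$ or $d^{-1/2}(1,\dots,1)$. In both cases, $\nu$ is orthogonal to a vector with entries in $\{0,\pm1\}$, at most one of which is zero. Normalizing it gives a vector $x_0$ as in Proposition 5.2.

By comparison of volumes, the ball of radius $\theta_*$ in $x_0^\perp$ contains $k=\lceil(\mathrm eL)^{d/4}\rceil$ points $y_j$ at pairwise distances at least $\theta_*/\sqrt{\mathrm eL}$. Put
$$x_j=R(x_0+y_j),\qquad t_j=J_L(x_j)\nu/\sqrt{G_L},\qquad\Lambda=\ln k\asymp d\ln(\mathrm eL).$$
Apply Proposition 5.2 to all pairs. On the intersection of $\mathcal U$ with an overwhelming event, the $t_j$ are $c$-separated and have length at most $C$.

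Let $U$ be a large constant. In the rest of the proof, only the probability estimates and $C_{\rm w}$ depend on $U$. Write $t_j=t_j'+t_j''$, where $t_j''$ retains the coordinates of absolute value greater than $U/\sqrt N$.

Given $\mathcal F_{L-1}$, on the event $|J_{L-1}(x_j)\nu|\le C\sqrt{G_L}$, the coordinates of $\sqrt N\,t_j$ are independent with bounded $\psi_2$-norm. Thus $|t_j''|^2$ has conditional mean at most $C/U^2$. By Bernstein's inequality we may assume that $|t_j''|\le C/U$ for all $j$. For large $U$, the $t_j'$ are then still $c$-separated. By (2.1), $\|t_j'\|_\infty\le U/\sqrt N\le\Lambda^{-1/2}$.

Now condition on the hidden layers. Write $a=a'+a''$, where
$$a_i'=a_i\mathbb 1_{|a_i|\le U}-\mathbb E\,a_i\mathbb 1_{|a_i|\le U}.$$
Since $|a_i|\mathbb 1_{|a_i|>U}\le a_i^2/U$, the centered variables $a_i''$ have $\psi_1$-norm at most $C/U$. The sub-gaussian tail bound, Bernstein's inequality and a union bound give
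$$\max_j|\langle a,t_j''\rangle|+\max_j|\langle a'',t_j'\rangle|\le\frac CU\sqrt\Lambda\tag{D.6}$$
with probability at least $1-4\mathrm e^{-\Lambda}$.

Let $\tilde a'$ be an independent copy of $a'$. The coordinates of $a'-\tilde a'$ are symmetric, and $\mathbb E|a_1'-\tilde a_1'|\ge c$ for large $U$. Jensen's inequality applied to their absolute values, followed by Bernoulli minoration, gives
$$2\,\mathbb E\max_j|\langle a',t_j'\rangle|\ge\mathbb E\max_j\langle a'-\tilde a',t_j'\rangle\ge c\,\mathbb E\max_j\langle\epsilon,t_j'\rangle\ge c\sqrt\Lambda.$$
By convex concentration, $\max_j|\langle a',t_j'\rangle|\ge c\sqrt\Lambda$ with probability at least $1-2\exp(-c\Lambda/U^2)$. Fix $U$ so large that the bound in (D.6) is at most half of this. Then
$$\max_j|\langle\nabla\Phi(x_j),\nu\rangle|=\sqrt{G_L}\,\max_j|\langle a,t_j\rangle|\ge c\sqrt{G_L\,d\ln(\mathrm eL)}.$$

By Theorem 4.1 and a union bound, this holds for both choices of $\nu$ with probability at least $1-C\exp(-cd\ln(\mathrm eL))$. Finally, $\operatorname{Lip}_p(\Phi)\ge|\langle\nabla\Phi(x_j),\nu\rangle|/\|\nu\|_p$. For $p\le2$ we use the first choice, with $\|\nu\|_p=1$. For $p\ge2$ we use the second, with $\|\nu\|_p=d^{1/p-1/2}$. This proves Theorem 5.1 for all $p$ simultaneously. ∎
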